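# Number of passes of reshuffled price-based coordination of flexible loads: bounded for generic populations, doubly logarithmic in the worst case

Claude

*Autonomous unpublished manuscript*

***Abstract*— De Paola, Angeli and Strbac coordinate flexible loads by polling them one at a time and letting each move power to cheaper hours. They prove asymptotic convergence to a Wardrop equilibrium, observe that two passes over two million vehicles are enough, and assume finite termination in their implementation. This paper determines how the number of passes depends on the population size $N$, provided that the order is freshly shuffled at every pass and each polled device completes all its advantageous swaps. For large generic populations, a number of passes depending only on the number $T$ of time slots leaves an error exponentially small in $N$, except with exponentially small probability. After a modified initialization, two passes suffice. For arbitrary populations, $O((T^2+\log\log N)\log T)$ passes bring the aggregate demand, with high probability, within a distance of equilibrium that does not depend on $N$. A three-slot example shows that order $\log\log N$ is necessary and that exact termination can fail. On the same example, reusing one random order or sampling with replacement requires $\Omega(\log N)$ passes.**

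## I. Introduction

Large fleets of electric vehicles and other flexible loads can flatten the demand profile if their schedules are coordinated. When all devices react to the same price at once they create new peaks, so simultaneous schemes damp the response with penalty terms [3], [4]. The scheme of [1], [2] needs no penalty. The operator polls one device, lets it shift power towards cheaper slots, updates the signal and moves to the next device.

Its cost lies in communication, since each *pass* over the population takes $N$ consecutive exchanges. The convergence theorem of [1] does not bound the number of passes. The simulation in that paper, with $N=2\cdot10^6$, settles after two, and finite termination is adopted as a hypothesis in [1, Remark 2].

The available quantitative theory gives geometric or slower rates. For cyclic best responses in a related billing game, [5] obtains an $O(N/\sqrt k)$ error bound after $k$ passes and leaves the choice of order open. The scheme can also be read as block coordinate descent for decomposable submodular minimization [6], where independent sampling needs $O(T^2\log(1/\varepsilon))$ passes for relative accuracy $\varepsilon$ [7]. The analysis of stochastic dual coordinate ascent in [8], translated to this setting, gives an error of order $\sqrt N$ after $O(\log N)$ passes. For i.i.d. data and a special first pass, the same error is reached in $O(\log\log N)$ passes. Random permutations perform well in the experiments of [8], and they provably improve the geometric rate on structured quadratics [9]–[11].

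This paper shows that reshuffling changes the type of convergence. With a fresh order at each pass and complete responses, the averaged dynamics reach the equilibrium *exactly* within $O(T^2\log T)$ passes, for all data. For a large generic population, a bounded number of passes then gives error $e^{-cN}$. For a fixed horizon and the worst population, reaching an error that does not grow with $N$ takes $\Theta(\log\log N)$ passes. This is exponentially fewer than with a reused order or with independent sampling.

The reason is that a device's schedule stays frozen until its single turn in the pass. A shuffled pass therefore follows, for unit time, the gradient flow of one fixed piecewise linear function. Near equilibrium, after one preparatory pass, this flow is a straight segment that arrives at the equilibrium just as the pass ends.

The proofs borrow several tools: the polymatroid description of flexibility [12], [13], Güler's proximal point inequality [14], a flow decomposition as in [7], and the counting of scales used by Vavasis and Ye [15]. Sorted gaps are used as in the analysis of averaging [16]. Comparison with a reference sequence is familiar from the study of reshuffled gradient methods [17].

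Section II describes the model and Section III characterizes its equilibrium. Section IV presents the scheme and the upper bounds, and Section V the lower bounds. The longer proofs are in the appendices.

## II. Model of the Flexible Loads and of the Market

The model is that of [1], with unit time step. There are $N\ge100$ devices and a set $\mathcal T=\{1,\dots,T\}$ of slots, with $T\ge2$. Device $j$ has energy requirement $E_j$, rated power $P_j\le P$ and availability set $\mathcal A_j\subseteq\mathcal T$. Its feasible schedules are

$$\mathcal U_j=\Big\{u_j\in\mathbb R^T:\ \sum_t u_{j,t}=E_j,\ \ 0\le u_{j,t}\le P_j\mathbb 1_{\mathcal A_j}(t)\Big\}.\tag{1}$$

With inflexible demand $d$, the aggregate demand and its range are

$$D(u)=d+\sum_j u_j,\qquad \mathcal D=d+\mathcal U_1+\dots+\mathcal U_N.\tag{2}$$

*Assumption 1:* Every $\mathcal U_j$ is nonempty. The price in slot $t$ is $\Pi(D_t)$, where $\Pi$ is strictly increasing.

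The Euclidean norm is denoted by $|\cdot|$, and $x(S)=\sum_{t\in S}x_t$. The largest diameter of a set $\mathcal U_j\cup\{0\}$ is denoted by $\rho$, so that $\rho\le P\sqrt T$. The *upper sets* of $x\in\mathbb R^T$ are the sets $\{x>\theta\}=\{t:x_t>\theta\}$, $\theta\in\mathbb R$. Its *levels* are the maximal sets of slots on which it is constant.

## III. Wardrop Equilibrium and Regular Populations

A feasible $u$ is a *Wardrop equilibrium* if every $u_j$ minimizes $\sum_t\Pi(D_t(u))v_t$ over $v\in\mathcal U_j$. Let $D^*$ be the point of least norm in $\mathcal D$. For $S\subseteq\mathcal T$ and $D\in\mathcal D$, define

$$f_j(S)=(E_j-P_j|\mathcal A_j\setminus S|)^+,\quad f(S)=d(S)+\sum_jf_j(S),\quad \sigma_D(S)=D(S)-f(S).\tag{3}$$

Here $f_j(S)$ is the least energy that device $j$ can consume in $S$, and the *slack* $\sigma_D(S)\ge0$ is the energy that can still be moved out of $S$. Since $f_j(S)$ is a convex function of $|\mathcal A_j\cap S|$, the slack is submodular. We write $\sigma^*=\sigma_{D^*}$ and also define

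$$\Psi_D(x)=\max_{z\in\mathcal D}\langle x,D-z\rangle\ge0,\qquad G(D)=\Psi_D(D).\tag{4}$$

*Proposition 1:*

1) A schedule $v$ minimizes $\langle x,\cdot\rangle$ on $\mathcal U_j$ if and only if $v(S)=f_j(S)$ for all upper sets $S$ of $x$.

2) Every $g\in\partial\Psi_D(x)$ satisfies $g(S)=\sigma_D(S)$ on the upper sets of $x$, and
$$\Psi_D(x)=\int_{\mathbb R}\sigma_D(\{x>\theta\})\,d\theta.\tag{5}$$

3) A feasible $u$ is a Wardrop equilibrium if and only if $D(u)=D^*$. Moreover, $G(D^*)=0$ and $G(D)\ge|D-D^*|^2$.

*Proof:* Two schedules in $\mathcal U_j$ have equal totals, so $\langle x,u_j-v\rangle=\int(u_j-v)(\{x>\theta\})\,d\theta$. Filling the available slots in increasing order of $x$ attains $f_j$ on all upper sets at once. This proves 1). It also proves 2), because the subgradients are the vectors $D-z$ with $z$ minimizing $\langle x,\cdot\rangle$ on $\mathcal D$.

The vectors $\Pi(D)$ and $D$ have the same upper sets. Equilibrium therefore means that $D(u)$ minimizes $\langle D(u),\cdot\rangle$ on $\mathcal D$, which characterizes $D^*$. Finally, $G(D)\ge\langle D,D-D^*\rangle\ge|D-D^*|^2$. ■

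The strongest result below needs the absence of accidental ties.

*Definition 1:* For $0<\mu\le1$, the population, together with $d$, is *$\mu$-regular* if:

- distinct values of $D^*$ differ by at least $\mu NP$;
- $\sigma^*(S)\ge\mu NP$ for every $S$ lying strictly between two consecutive upper sets of $D^*$.

Flat valleys are allowed. The second condition only asks that a positive fraction of the fleet can move energy across each division of a valley.

*Proposition 2:* Let the device parameters be i.i.d., with any feasible law satisfying $P_j\le P$, and let $d=N\bar d$. For every $\bar d$ outside a finite union of hyperplanes there is $\mu>0$ such that, almost surely, the population is $\mu$-regular for all large $N$.

*Proof:* For $S\subsetneq S'$ put $q(S,S')=(f(S')-f(S))/|S'\setminus S|$. By the law of large numbers, $q/N$ converges to the average of $\bar d$ on $S'\setminus S$ plus a term independent of $\bar d$. Outside finitely many hyperplanes, pairs with different sets $S'\setminus S$ have different limits. For some $\mu>0$, their values of $q$ then eventually differ by at least $\mu NP$.

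If $S_0\subset S_1$ are consecutive upper sets of $D^*$, the value of $D^*$ on $S_1\setminus S_0$ is $q(S_0,S_1)$. This gives the first condition. For $S_0\subsetneq S\subsetneq S_1$, the nonnegative number $\sigma^*(S)$ equals $|S\setminus S_0|\,(q(S_0,S_1)-q(S_0,S))$. This gives the second. ■

The word *generic* is used in the sense of this proposition.

## IV. Reshuffled Coordination Strategy

### A. Power Update as a Random Dynamical System

When device $j$ is polled at aggregate demand $D$, it adopts the schedule

$$u_j^+=\arg\min_{v\in\mathcal U_j}|D-u_j+v|^2.\tag{6}$$

By Proposition 1, this is the unique schedule that is cheapest for $j$ at the resulting prices. It is the limit of repeated swaps by that device, by [1, Theorem 1] applied to a single load. The simulation in [1] likewise allows several swaps per contact.

A *reshuffled pass* applies (6) once to every device, in a uniformly random order drawn independently of the past. The demand after $k$ passes is denoted by $D^k$. The initial schedule is arbitrary unless stated otherwise.

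Accuracy, once gained, is retained. Let $\operatorname{top}_i(x)$ be the sum of the $i$ largest entries of $x$, and put $\Lambda(D)=\max_{0\le i\le T}(\operatorname{top}_i(D)-\operatorname{top}_i(D^*))$.

*Proposition 3:* No update (6) increases $\Lambda$, and
$$|D-D^*|_\infty\le\Lambda(D)\le\sqrt T\,|D-D^*|\qquad\forall D\in\mathcal D.\tag{7}$$

*Proof:* Let $D^+$ be the updated demand and $S=\{D^+>\theta\}$. Proposition 1 gives $D^+(S)\le D(S)$, so $\sum_t(D_t-\theta)^+$ does not increase. Neither does $\operatorname{top}_i(D)=\min_\theta\{i\theta+\sum_t(D_t-\theta)^+\}$.

Put $h=D-D^*$. The upper bound follows from $\Lambda\le\max_Sh(S)$. For the lower bound, fix $t$ and let $S_0\subset S_1$ be the consecutive upper sets of $D^*$ with $t\in S_1\setminus S_0$. Then $h(S_0)\ge0$ and $h(S_1)\ge0$. Both $S_0\cup\{t\}$ and $S_1\setminus\{t\}$ index largest entries of $D^*$, so $h$ sums to at most $\Lambda$ on each. Hence $|h_t|\le\Lambda$. ■

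Write $\operatorname{prox}_\psi(x)=\arg\min_y\{\psi(y)+\frac12|y-x|^2\}$. By Moreau's identity, (6) maps the demand $D$ to $\operatorname{prox}_{\psi_j}(D)$, where $\psi_j(x)=\max_{v\in\mathcal U_j}\langle x,u_j-v\rangle$. All the functions $\psi_j$ used in a pass are fixed at its start. If the pass starts from demand $D$, their sum is $\Psi_D$. Replacing each by their mean defines the *averaged pass*

$$y_0=D,\qquad y_n=\operatorname{prox}_{\Psi_D/N}(y_{n-1}),\qquad \Phi(D)=y_N.\tag{8}$$

This deterministic map is used only in the analysis. Set $M=\lceil\log_2(169T^5)\rceil$ and $K=T^2(M+2)$.

*Proposition 4:* The map $\Phi$ takes $\mathcal D$ into $\mathcal D$. For all $D,Y\in\mathcal D$:

1) $|\Phi(D)-\Phi(Y)|\le2|D-Y|$.

2) $G(\Phi(D))\le\frac14G(Y)+12|D-Y|^2$.

3) $|\Phi^2(D)-D^*|\le T^{3/2}\omega$ for some value $\omega$ of $\sigma^*$ with $\omega\le3\sqrt T|D-D^*|$.

4) $\Phi^K(D)=D^*$.

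*Proof:* See Appendix I. ■

The last statement is finite termination of the averaged system, with a bound that involves neither $N$ nor the data. The actual system stays close to the averaged one.

*Proposition 5:* Let one reshuffled pass lead from $D$ to $\Phi(D)+r$. Then, for all $\lambda>0$,
$$\mathbb E|r|^2\le\min\big\{9N\rho^2,\ 153\,PT^{7/2}\log_2T\;|D-D^*|\big\},\tag{9}$$
$$\Pr\big(|r|>3\rho\sqrt N+\lambda\big)\le\exp\big(-\lambda^2/(32NTP^2)\big).\tag{10}$$

*Proof:* See Appendix II. ■

### B. Number of Passes

The first result has small constants, and its rate does not depend on the horizon.

*Theorem 1:* For every population, after $k$ reshuffled passes,
$$\big(\mathbb E|D^k-D^*|^2\big)^{1/2}\le7\cdot2^{-k}|D^0-D^*|+15\rho\sqrt N.$$

*Proof:* See Appendix II. ■

The two main results go below the level $\sqrt N$. In both, $C$ is an absolute constant.

*Theorem 2:* For every $T$ and $\mu$ there are $c>0$, $N_0$ and an integer
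$$k^*\le C\min\{\log(T/\mu),\ T^2\log T\}$$
with the following property. Consider a $\mu$-regular population with $N\ge N_0$. With probability at least $1-e^{-cN}$, from the end of the $k^*$-th reshuffled pass onwards,
$$|D-D^*|\le Pe^{-cN},$$
and every device holds a schedule that is exactly cheapest at the equilibrium prices $\Pi(D^*)$.

*Proof:* See Appendix III. ■

*Theorem 3:* Consider any population, an integer $i\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, after $C(T^2+i+\log(1/\delta))\log T$ reshuffled passes and at all later times,
$$|D-D^*|_\infty\le C\,T^6P\,N^{2^{-i}}.$$
In particular, $i=\lceil\log_2\log_2N\rceil$ gives $|D-D^*|_\infty\le2CT^6P$.

*Proof:* See Appendix IV. ■

These are absolute errors, whereas the flexible demand itself can be of order $NP$. A fixed geometric rate would need order $N$ passes to reach the accuracy of Theorem 2, and order $\log N$ passes for that of Theorem 3.

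### C. Practical Implementation

Only the last two passes in Theorem 2 are needed once the demand is roughly right. The earlier passes can be replaced by the following initialization, which adapts the special first epoch of [8, Section 4].

1) **Ramped initialization.** The devices are polled in uniformly random order. The $n$-th one receives the signal $s$, equal to $(n/N)d$ plus the schedules chosen so far. It selects $\arg\min_{v\in\mathcal U_j}|s+v|^2$.

2) **Power update.** Two reshuffled passes are performed.

*Corollary 1:* After the ramped initialization, the conclusion of Theorem 2 holds for $\mu$-regular populations with $k^*=2$.

*Proof:* See Appendix III. ■

Each device is thus contacted three times, and the operator needs no model of the devices.

*Remark 1:* The constants in Theorems 2 and 3 are not optimized, and $N_0$ is large. These theorems describe the dependence on $N$. They do not certify the particular simulation in [1], which also uses a fixed order.

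## V. A Worst-Case Population

Let $T=3$, let $N$ be a multiple of 3, and set $E_j=P_j=1$ and $d=(0,N/3,2N/3)$. There are $2N/3$ devices of type 1, available in slots $\{1,2\}$, and $N/3$ of type 2, available in slots $\{2,3\}$. Every device starts in its later slot, which is its response to any strictly decreasing initial price. At equilibrium every device uses its earlier slot, and $D^*$ is flat. This population is not regular.

For a device with two slots, (6) coincides with a single swap of [1]. The following bounds therefore also apply to the original update rule.

*Theorem 4:* For this population, no finite sequence of polls reaches an equilibrium. Moreover, each of the following holds with probability tending to one as $N\to\infty$.

1) With reshuffled passes, for all $k\le\frac13\ln\ln N$,
$$|D^k-D^*|_\infty\ge(N/3)^{3^{-k}}\ge\exp\big(\sqrt{\ln N}\big).$$

2) If one uniformly random order is reused in every pass, $|D^k-D^*|_\infty\ge N^{1/6}$ for all $k\le\frac1{10}\ln N$.

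3) The bound in 2) also holds if each pass consists of $N$ independent uniform polls.

*Proof:* See Appendix V. ■

The example extends to larger $T$ by adding slots in which no device is available. For each fixed $T\ge3$, the order $\log\log N$ in Theorem 3 is therefore optimal, and the fresh shuffles cannot be dropped.

## VI. Conclusions

The finite termination assumed in [1] can fail for a finite population. It holds for the averaged dynamics of reshuffled complete responses, after a number of passes depending only on the horizon. Large generic populations inherit it up to an exponentially small error. For arbitrary populations and a fixed horizon $T\ge3$, the worst-case number of passes needed for an error independent of $N$ is $\Theta(\log\log N)$. The best dependence on $T$, and the behaviour of a reused random order on regular populations, remain open.

## Appendix I
## Proof of Proposition 4

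Three standard facts are used throughout:

- proximal maps are nonexpansive;
- $x=\operatorname{prox}_\psi(x+g)$ exactly when $g\in\partial\psi(x)$;
- $\Psi_Y=\Psi_D+\langle Y-D,\cdot\rangle$.

Write $h=D-D^*$ and $\delta_n=y_{n-1}-y_n$. Then $|\delta_n|$ is nonincreasing and $N\delta_n\in\partial\Psi_D(y_n)\subseteq D-\mathcal D$. Averaging over $n$ gives $y_N\in\mathcal D$.

The sequence (8) for $Y$ satisfies $y_n'=\operatorname{prox}_{\Psi_D/N}(y'_{n-1}-(Y-D)/N)$. Each step thus adds at most $|Y-D|/N$ to $|y_n'-y_n|$, which proves 1).

**Basic inequality:** For every $x$,
$$\Psi_D(x)-\Psi_D(y_n)\ge N\langle\delta_n,x-y_n\rangle=\tfrac N2\big(|x-y_n|^2-|x-y_{n-1}|^2+|\delta_n|^2\big).$$
In particular, $\Psi_D(y_{n-1})-\Psi_D(y_n)\ge N|\delta_n|^2$. Summing the first inequality over $n\le m$ and using the second gives, as in [14],
$$\frac mN\big(\Psi_D(x)-\Psi_D(y_m)\big)\ge\frac{|x-y_m|^2-|x-D|^2}2+\sum_{n\le m}(n-\tfrac12)|\delta_n|^2.\tag{11}$$

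Take $x=D^*$ and put $X=|D^*-y_m|$. Since $h\in\partial\Psi_D(D^*)$, the left side is at most $|h|X$. Thus $\frac12m^2|\delta_m|^2\le|h|X-\frac12X^2+\frac12|h|^2\le|h|^2$, and
$$|\delta_m|\le2|h|/m.\tag{12}$$

**Contraction:** Let $r=D-Y$ and $Z=Y-y_N$. We have $G(y_N)=\Psi_D(y_N)+\langle y_N,y_N-D\rangle$. Hence (11) with $x=0$ and $m=N$ gives
$$G(y_N)\le\tfrac12|Z+r|^2-\sum_{n}(n-\tfrac12)|\delta_n|^2.\tag{13}$$

Now take $m=\lceil N/50\rceil$, so that $\tau=m/N\in[0.02,0.03]$. From $\Psi_Y\ge0$ and (11) with $x=Y$,
$$G(Y)+\langle r,Z\rangle\ \ge\ \Psi_D(Y)-\Psi_D(y_N)\ \ge\ \frac{|Y-y_m|^2-|r|^2}{2\tau}+N\sum_{n>m}|\delta_n|^2.$$
Combining one quarter of this inequality with (13) yields
$$G(y_N)\le\tfrac14G(Y)+\tfrac12|Z+r|^2+\tfrac14\langle r,Z\rangle+\frac{|r|^2}{8\tau}-Q,$$
where
$$Q=\frac{|Y-y_m|^2}{8\tau}+\sum_{n>m}\big(\tfrac N4+n-\tfrac12\big)|\delta_n|^2.$$

Since $Z=(Y-y_m)+\sum_{n>m}\delta_n$, Cauchy–Schwarz gives $|Z|^2\le HQ$, with
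$$H=8\tau+\sum_{n>m}\frac1{N/4+n-1/2}\le8\tau+\ln\frac5{1+4\tau}\le1.737.$$
Hence $Q\ge0.575|Z|^2$, and
$$G(y_N)-\tfrac14G(Y)\le-0.075|Z|^2+1.25|r||Z|+6.75|r|^2\le12|r|^2.$$
This proves 2).

Consider any sequence $D^k\in\mathcal D$ and put $r^k=D^k-\Phi(D^{k-1})$. Apply 2) first to the pair $(D^0,D^*)$ and then to the pairs $(D^k,\Phi(D^{k-1}))$. With Proposition 1, this gives
$$|D^k-D^*|\le7\cdot2^{-k}|D^0-D^*|+\Big(12\sum_{i=1}^{k-1}4^{i+1-k}|r^i|^2\Big)^{1/2}+|r^k|.$$
If every $|r^i|$ is at most $\eta$, either pathwise or in root mean square, then in the same sense
$$|D^k-D^*|\le7\cdot2^{-k}|D^0-D^*|+5\eta.\tag{14}$$

**Slopes and slacks:** Let $w_D(x)$ be the largest value of $\sigma_D$ on an upper set of $x$. Let $\alpha_D(x)$ be the least norm in $\partial\Psi_D(x)$. Then
$$w_D(x)/\sqrt T\le\alpha_D(x)\le\sqrt T\,w_D(x).\tag{15}$$
The lower bound follows from Proposition 1. For the upper bound, the sets $\{x>\theta\}$ and $\{x'>\theta\}$ differ only for $\theta$ in a set of measure at most $|x-x'|_1$. By (5) and $\sigma_D\ge0$, the point $x$ therefore minimizes $\Psi_D+\sqrt T\,w_D(x)|\cdot-x|$. The optimality condition provides the required subgradient.

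**Two-pass estimate:** Put $Y=\Phi(D)$ and $\omega=w_{D^*}(Y)$. For an upper set $S$ of $Y$, Proposition 1 and (12) give
$$\sigma^*(S)=N\delta_N(S)-h(S)\le3\sqrt T|h|.$$
This is the stated bound on $\omega$.

Consider the straight path $z_n=Y-\frac nN(Y-D^*)$. Each upper set $S$ of $z_n$ can be written as
$$S=\bigcup_{t\in S}\big(\{Y\ge Y_t\}\cap\{D^*\ge D_t^*\}\big).$$
A nonnegative submodular function is subadditive under both unions and intersections, and $\sigma^*$ vanishes on the upper sets of $D^*$. Thus $\sigma^*(S)\le T\omega$.

By (15) there is $g_n\in\partial\Psi_{D^*}(z_n)$ with $|g_n|\le T^{3/2}\omega$. Since $g_n+Y-D^*\in\partial\Psi_Y(z_n)$,
$$z_n=\operatorname{prox}_{\Psi_Y/N}(z_{n-1}+g_n/N).$$
The averaged pass from $Y=z_0$ therefore ends within $T^{3/2}\omega$ of $z_N=D^*$. This proves 3).

**Scales of the slack:** For each $D$ there is a set $\mathcal C_D$ of at most $T^2$ numbers such that every $S$ satisfies
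$$\kappa\le\sigma_D(S)\le T^2\kappa\quad\text{for some }\kappa\in\mathcal C_D.\tag{16}$$
To see this, let $S_{st}$ minimize $\sigma_D$ among the sets that contain $s$ but not $t$. Let $\mathcal C_D$ consist of zero and the values $\sigma_D(S_{st})$. For $S=\varnothing$ or $S=\mathcal T$, take $\kappa=0$. Otherwise $S=\bigcup_{s\in S}\bigcap_{t\notin S}S_{st}$, and subadditivity gives (16) with $\kappa=\max_{s\in S,\,t\notin S}\sigma_D(S_{st})$.

**Finite termination:** Suppose $h\ne0$. By (14) with $\eta=0$, statement 3) and (16), some $\kappa\in\mathcal C_{D^*}$ satisfies
$$|\Phi^{M+2}(D)-D^*|\le T^{7/2}\kappa\le21\,T^42^{-M}|h|<|h|.$$
While the error is nonzero, each block of $M+2$ averaged passes thus takes it across a new threshold $T^{7/2}\kappa$. There are at most $T^2$ thresholds, and $\Phi(D^*)=D^*$ by (12). This proves 4).

## Appendix II
## Proof of Proposition 5 and Theorem 1

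*Lemma 1:* Let $\psi_1,\dots,\psi_N$ be finite convex functions. Let deterministic points $y_n$ satisfy
$$N(y_{n-1}-y_n)=\sum_jg_{n,j},\qquad g_{n,j}\in\partial\psi_j(y_n).$$
Suppose that the variance of $g_{n,j}$ under a uniform choice of $j$ is at most $s_n^2$, where $s_1\ge\dots\ge s_N\ge0$. For a uniform permutation $\pi$, put $x_0=y_0$ and $x_n=\operatorname{prox}_{\psi_{\pi(n)}}(x_{n-1})$. Then $\mathbb E|x_N-y_N|^2\le9\sum_ns_n^2$.

*Proof:* Let $\xi_n=\frac1N\sum_jg_{n,j}-g_{n,\pi(n)}$. Then $y_n=\operatorname{prox}_{\psi_{\pi(n)}}(y_{n-1}-\xi_n)$, so
$$|x_n-y_n|\le|x_{n-1}-y_{n-1}+\xi_n|.$$

Given the first $n-1$ polls, the mean of $\xi_n$ is an average of fixed centred vectors over the remaining indices. These indices form a uniform subset of size $N-n+1$. The conditional mean therefore has second moment at most $s_n^2/(N-n+1)$. With $R_n^2=\mathbb E|x_n-y_n|^2$, we obtain
$$R_n^2\le R_{n-1}^2+\frac{2R_{n-1}s_n}{\sqrt{N-n+1}}+s_n^2.$$
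Induction gives
$$R_N\le\Big(\sum_n s_n^2\Big)^{1/2}+\sum_n\frac{s_n}{\sqrt{N-n+1}}.$$
The two factors in the last sum are oppositely ordered. By Chebyshev's sum inequality, that sum is at most $2N^{-1/2}\sum s_n\le2(\sum s_n^2)^{1/2}$. ■

**Choice of subgradients:** In (8), $N\delta_n=D-z$ for a minimizer $z$ of $\langle y_n,\cdot\rangle$ on $\mathcal D$. Let $u$ be the schedule at the start of the pass. Choose a feasible $v$ with $D(v)=z$ that minimizes $\sum_j|u_j-v_j|_1$. Each $v_j$ minimizes $\langle y_n,\cdot\rangle$ on $\mathcal U_j$, so $g_{n,j}=u_j-v_j\in\partial\psi_j(y_n)$. Taking $s_n=\rho$ proves the first bound in (9).

Regard $u-v$ as a flow on the bipartite graph of slots and devices, conserved at the devices. It has no directed cycle, since cancelling one would move $v$ towards $u$ while preserving feasibility and $D(v)$. It therefore splits into paths of total value $N|\delta_n|_1/2$, each with fewer than $2T$ arcs. Hence
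$$\sum_j|g_{n,j}|^2\le P\sum_j|g_{n,j}|_1\le PT^{3/2}N|\delta_n|.$$
We may thus take $s_n^2=PT^{3/2}|\delta_n|$.

**Length of the averaged pass:** Put $\alpha_n=\alpha_D(y_n)$. Nonexpansiveness and (12) give
$$N|\delta_{n+1}|\le\alpha_n\le N|\delta_n|\le2N|h|/n.$$
By (15) and (16), the nonzero $\alpha_n$ lie in at most $T^2(3\log_2T+1)$ intervals of the form $[\lambda,2\lambda]$. At most $2N|h|/\lambda$ indices have $\alpha_n\ge\lambda$, so each interval contributes at most $4|h|$ to $\sum\alpha_n/N$. Therefore
$$\sum_n|\delta_n|\le2|h|+4T^2(3\log_2T+1)|h|\le17\,T^2\log_2T\,|h|.$$
Lemma 1 now gives the second bound in (9).

**Concentration:** The maps $\operatorname{prox}_{\psi_j}$ are nonexpansive, and any two differ by at most $2\rho$ at each point. Transposing two entries of $\pi$ thus changes $|r|$ by at most $4\rho$. The martingale obtained by revealing $\pi$ entry by entry, as in [19], has increments bounded by $4\rho$. Azuma's inequality and $\mathbb E|r|\le3\rho\sqrt N$ give (10).

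Theorem 1 is (14) with $\eta=3\rho\sqrt N$.

## Appendix III
## Proof of Theorem 2 and Corollary 1

**Entering a neighbourhood:** Put $\varepsilon=\mu^2/(128T^3)$ and $k_0=\min\{\lceil\log_2(14T/\varepsilon)\rceil,K\}$. Suppose that
$$|r^k|\le\eta:=\frac{\varepsilon NP}{10\cdot2^{k_0}\sqrt T}\qquad\forall k\le k_0.$$
By (10), this fails with probability exponentially small in $N$, with constants depending only on $T$ and $\mu$.

If $k_0<K$, use (14) and $|D^0-D^*|\le NP\sqrt T$. If $k_0=K$, statements 1) and 4) of Proposition 4 give $|D^K-D^*|\le2^K\eta$. In both cases Proposition 3 shows that, from the end of pass $k_0$ onwards,
$$|D-D^*|_\infty\le\Lambda(D)\le\varepsilon NP.\tag{17}$$
We take $k^*=k_0+2$.

**Pass $k_0+1$:** By (17) and regularity, every upper set of $D^*$ is an upper set of every later demand profile. After its update, a device therefore has $u_j(S)=f_j(S)$ on all these sets.

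From the end of this pass onwards, all schedules are thus cheapest at the prices $\Pi(D^*)$. Moreover, $h=D-D^*$ sums to zero on each level of $D^*$. Consequently $|D|^2=|D^*|^2+|h|^2$, and $|h|$ no longer increases.

**Pass $k_0+2$:** Consider the state before one of the first $\lceil\mu N/(4T)\rceil$ polls, and suppose $h\ne0$. On some level of $D^*$, the entries of $h$ have range at least $|h|/\sqrt T$. Two consecutive sorted entries on that level then differ by at least $\Gamma=|h|/T^{3/2}$.

Let $S$ be the upper set of $D$ above this gap. It lies strictly between two consecutive upper sets of $D^*$, so
$$\sigma_D(S)\ge\mu NP-T\varepsilon NP\ge\mu NP/2.$$
This slack is the sum of the individual slacks $\sigma_j=u_j(S)-f_j(S)\in[0,TP]$. The devices already polled in this pass hold at most $\mu NP/4$ of it. Conditionally on the past, the next device $j$ therefore has $\mathbb E\sigma_j\ge\mu P/4$.

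Put $z=|h|/(2T^{5/2}P)$. Device $j$ can move the amount $\theta=\sigma_j\min\{1,z\}\le\Gamma/2$ from $S$ to its complement. This lowers $|D|^2$ by at least $2\theta\Gamma-2\theta^2\ge\theta\Gamma$, and (6) does at least as well. Hence $|h|$ falls by at least $\theta/(2T^{3/2})$, and $z$ falls by at least $\zeta=\theta/(4T^4P)\le1$.

Since $e^{-\zeta}\le1-\zeta/2$ and $e^z\min\{1,z\}\ge e^z-1$, the new value $z^+$ satisfies
$$\mathbb E\big[e^{z^+}-1\mid\text{past}\big]\le\Big(1-\frac\mu{32T^4}\Big)(e^z-1).$$
This also holds when $h=0$. At the start of the pass, (17) gives $z\le\mu^2N/(256T^5)$. At its end, therefore,
$$\mathbb Ez\le\exp\Big(\frac{\mu^2N}{256T^5}-\frac{\mu^2N}{128T^5}\Big)=\exp\Big(-\frac{\mu^2N}{256T^5}\Big).$$
Markov's inequality completes the proof of Theorem 2.

**Ramped initialization:** Let $x_n$ be $(n/N)d$ plus the first $n$ schedules. It follows the recursion of Lemma 1 with $x_0=0$ and $\psi_j(x)=\max_{v\in\mathcal U_j}\langle x,-d/N-v\rangle$.

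Let $u^*$ be an equilibrium. The lemma applies with
$$y_n=\tfrac nND^*,\qquad g_{n,j}=-d/N-u_j^*,\qquad s_n=\rho.$$
Any two of the proximal maps again differ by at most $2\rho$. Thus $x_N-D^*$ obeys the tail bound (10), and (17) holds immediately after initialization, except with exponentially small probability. The two passes above then prove Corollary 1.

## Appendix IV
## Proof of Theorem 3

Divide the passes into blocks of length $M+2$. Condition on the start of a block, and let $\Lambda$ and $\Lambda'$ be the values of $\Lambda(D)$ at its start and end.

Throughout the block, $|D-D^*|\le\sqrt T\Lambda$ by Proposition 3. By (9), every residual $r^k$ in the block has root mean square at most $\eta=13(T^5P\Lambda)^{1/2}$. Put
$$\beta=7\cdot2^{-M}\sqrt T\Lambda,\qquad\Lambda_*=260^2\,T^6P,$$
so that $20\sqrt T\eta=\sqrt{\Lambda_*\Lambda}$.

Number the passes from the start of the block. By (14) and Markov's inequality for second moments, with probability at least $1/2$,
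$$|D^M-D^*|\le2(\beta+5\eta)\quad\text{and}\quad2|r^{M+1}|+|r^{M+2}|\le6\eta.$$
Call such a block *successful*. We claim that a successful block satisfies one of
$$\Lambda'\le\sqrt{\Lambda_*\Lambda},\tag{18}$$
$$\Lambda'\le2T^4\kappa<\Lambda\quad\text{for some }\kappa\in\mathcal C_{D^*}.\tag{19}$$

If $\beta\le5\eta$, Proposition 3 gives $\Lambda'\le20\sqrt T\eta$, which is (18).

Otherwise $\Lambda>0$ and $|D^M-D^*|\le4\beta$. Statements 1) and 3) of Proposition 4, together with (7), provide a value $\omega$ of $\sigma^*$ with
$$\Lambda'\le T^2\omega+6\sqrt T\eta,\qquad\omega\le84\cdot2^{-M}T\Lambda.$$
If $T^2\omega\le6\sqrt T\eta$, then (18) holds again. If not, the number $\kappa$ associated with $\omega$ by (16) satisfies
$$\Lambda'\le2T^4\kappa\le168\cdot2^{-M}T^5\Lambda<\Lambda,$$
which is (19). This proves the claim.

Since $\Lambda$ never increases, (19) occurs in at most $T^2$ blocks. Initially $\Lambda/\Lambda_*\le N$, and each occurrence of (18) takes a square root of this ratio. After $T^2+i$ successful blocks, therefore, $\Lambda\le\Lambda_*N^{2^{-i}}$.

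Each block succeeds with conditional probability at least $1/2$. Hence $O(T^2+i+\log(1/\delta))$ blocks contain that many successes with probability at least $1-\delta$. Proposition 3 completes the proof.

## Appendix V
## Proof of Theorem 4

**Reduced dynamics:** Let $\varphi_j\in[0,1]$ be the power of device $j$ in its later slot. Let $a$ and $b$ be the sums of $\varphi_j$ over types 1 and 2. Then $D-D^*=(-a,\,a-b,\,b)$, so the error in the maximum norm is $\max\{a,b\}$.

In the cone $a\ge b/2$, $b\ge a/2$, the update (6) reads
$$\varphi_j^+=\big(\varphi_j-(a-b/2)\big)^+\ \ \text{(type 1)},\qquad\varphi_j^+=\big(\varphi_j-(b-a/2)\big)^+\ \ \text{(type 2)}.\tag{20}$$
The cone is invariant and contains the initial state. Every $\varphi_j$ is nonincreasing, and the dynamics are symmetric in the two types. Only one of $a,b$ changes at a time, so both remain positive. The equilibrium is therefore never reached.

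Say that a polled device *survives* if $\varphi_j^+>0$. Just after a survival of type 1 we have $b=2a$. Just after one of type 2 we have $a=2b$.

**One pass:** Put $L=8\ln N$. Call a state in the cone *$(w,\gamma)$-critical* if, possibly after exchanging the types,
$$a\ge w,\qquad0\le2b-a\le L,\qquad\text{every }\varphi_j\text{ is a multiple of }\gamma.$$
Let $N$ be large and $w\ge\exp(\sqrt{\ln N})$. We show that a reshuffled pass turns such a state into a $(w^{1/3},\gamma/4)$-critical state, except with probability $1/N+O(\gamma^{-1/4}w^{-1/12})$.

Generate the order by independent uniform times $t_j\in[0,1]$. Write $a=a^\circ+a^\bullet$ and $b=b^\circ+b^\bullet$, where $\circ$ refers to devices not yet polled and $\bullet$ to those already polled. The sums $a^\bullet$ and $b^\bullet$ are nondecreasing. Let $a_0,b_0$ be the initial values and $a',b'$ the final ones. Consider the events:

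- $\mathcal E_1$: $b^\circ\le a^\circ+L$ at all times;
- $\mathcal E_2$: $a^\circ-2b^\circ\ge2w^{1/3}$ at some time.

On $\mathcal E_2$, the inequality $2b\ge a$ gives $2b^\bullet\ge a^\circ-2b^\circ\ge2w^{1/3}$ at that time. Hence $b\ge b'\ge w^{1/3}>L$ throughout the pass.

On $\mathcal E_1$, the equality $b=2a$ at a survival of type 1 gives
$$a^\circ+2a^\bullet\le b^\bullet+L.\tag{21}$$
At least one such survival occurs, because $a'>0$. At all other polls the left side of (21) does not increase and the right side does not decrease. So (21) holds from the first survival of type 1 onwards.

On both events, this has two consequences. First, $0\le2a'-b'\le L$. Second, $a\le b+L<2b$ from that first survival onwards, so *every survivor of type 2 precedes every survivor of type 1*.

By (20), the survivors of type 2 then receive multiples of $\gamma/2$, and those of type 1 receive multiples of $\gamma/4$. The final state is $(w^{1/3},\gamma/4)$-critical, with the types exchanged.

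**Probability of $\mathcal E_1$:** After a fixed number of polls, the remaining devices form a uniform subset, of size $m$ say. A convex function of a sample sum has no larger mean without replacement than with replacement [18, Theorem 4]. Using $b_0\le0.6a_0$ and $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
$$\mathbb E\,e^{(b^\circ-a^\circ)/4}\le\Big(1+\frac{b_0-a_0}{4N}+\frac{a_0+b_0}{16N}\Big)^m\le1.$$
A union bound gives $\Pr(\mathcal E_1^c)\le Ne^{-L/4}=1/N$.

**Probability of $\mathcal E_2$:** Using the initial values of $\varphi_j$, let $c_j=\varphi_j$ for type 1 and $c_j=-2\varphi_j$ for type 2. Then $\sum c_j^2\ge\gamma w$. Define
$$B(t)=\sum_jc_j\big(t-\mathbb 1_{\{t_j\le t\}}\big).$$
At time $t$ we have $a^\circ-2b^\circ=B(t)+(1-t)(a_0-2b_0)\ge B(t)-L$. It is therefore enough to bound $p=\Pr(\sup B\le y)$ for $y=3w^{1/3}$.

We use the classical cyclic symmetry of bridges. Extend $B$ with period one. For every $\tau$, the process $B(\tau+\cdot)-B(\tau)$ has the same law as $B$. Thus $p$ is the expected measure of the set
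$$J=\{\tau\in[0,1]:\sup B-B(\tau)\le y\}.$$
The values of $B$ at any two points of $J$ differ by at most $y$. By Jensen's inequality,
$$p^2\le\mathbb E\big[\operatorname{meas}(J)^2\big]\le\int_0^1\Pr(|B(\theta)|\le y)\,d\theta.$$

The variable $B(\theta)$ is a sum of independent centred terms bounded by 2, and its variance is at least $\theta(1-\theta)\gamma w$. By the Berry–Esseen theorem, the integrand is $O\big((y+1)/\sqrt{\theta(1-\theta)\gamma w}\big)$. Hence $p=O(\gamma^{-1/4}w^{-1/12})$, as claimed.

**Reshuffled passes:** The initial state is $(N/3,1)$-critical. Put $w_k=(N/3)^{3^{-k}}$ and $\gamma_k=4^{-k}$. For $k\le\frac13\ln\ln N$ and large $N$, we have $w_k\ge\exp(\sqrt{\ln N})$ and $\gamma_k\ge1/\ln N$. The failure probabilities over these passes sum to $o(1)$, which proves 1).

**One reused order:** With probability $1-o(1)$, the first pass leaves $a\ge\frac12(N/3)^{1/3}$, with all survivors of type 2 ahead of all survivors of type 1. The other devices never move again.

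In each later pass, the updates of type 2 leave $b\ge a/2$, and those of type 1 then leave $a\ge b/2$. So $a$ shrinks by a factor of at most 4 per pass. Since $\frac13-\frac{\ln4}{10}>\frac16$, statement 2) follows.

**Independent polls:** For large $N$, a given device is missed by the first $N\lfloor\frac1{10}\ln N\rfloor$ polls with probability at least $N^{-0.11}$. These events are pairwise negatively correlated. By Chebyshev's inequality, with probability $1-o(1)$ more than $N^{1/6}$ devices of type 1 still have $\varphi_j=1$. This proves 3).
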